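# A Classification of the Extensions of MPNL by Metric Interval Relations over the Integers and the Naturals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric Propositional Neighborhood Logic (MPNL) is an interval temporal logic with length constraints and two modalities for adjacent intervals. Its satisfiability problem is known to be EXPSPACE-complete over the integers and the naturals. We determine which further relations between intervals can be added to it. We consider all binary relations between intervals that are first-order definable in $(\mathbb Z,<)$, and we allow the corresponding modalities to carry a lower bound on the overlap of the two intervals. For every finite set of such relations, the resulting logic is EXPSPACE-complete, 2EXPSPACE-complete, Ackermann-complete, or undecidable. An explicit criterion, the same over the integers and the naturals, tells which case applies. In particular, there are exactly three maximal families of relations that preserve decidability.

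## 1 Introduction

In an interval temporal logic, formulae are evaluated on time intervals, and each modality gives access to the intervals that stand in some relation to the current one. The reference system is Halpern and Shoham's logic HS [13], which has a modality for each of Allen's relations [1]. HS is undecidable, and much of the work in the area has gone into finding out which modalities can be kept.

Propositional Neighborhood Logic keeps *meets* and *met by*. Its metric version, MPNL, adds constraints on the length of the current interval. MPNL was proved decidable over the naturals in [4]. Bresolin, Montanari, Sala, and Sciavicco [6] then showed that, with binary constants, it is EXPSPACE-complete over finite orders, the naturals, and the integers.

The obvious candidates for further modalities fail. Modalities that move the endpoints by fixed amounts make MPNL undecidable [4]. Over the naturals and the integers, so does each of *begins*, *ends*, *during*, *overlaps*, and their inverses (see [5, 19]). These results concern particular modalities, and they do not say where the border lies.

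In this paper, we locate the border for all *metric relations*, that is, all Boolean combinations of difference constraints on the endpoints of two intervals. Each relation contributes its modality together with the variants that demand a minimum overlap. For every finite set of metric relations, we determine whether the extension of MPNL is decidable over $\mathbb Z$ and $\mathbb N$ and, if it is, we give its exact complexity (Theorem 3). Here are some instances, where $[x,y]$ is the current interval and $[x',y']$ the accessed one.

| Added relations | Satisfiability |
|---|---|
| $x<x'<y\ \lor\ (x'=x\land y'<y)$ | EXPSPACE-complete |
| $x'=x+1\land y'\ne y$ | 2EXPSPACE-complete |
| $x'=x+1\land y'\ne y$, together with $x'\ne x\land y'=y$ | Ackermann-complete |
| $x'=x+1\land y'\ne y+1$ | undecidable |
| $x'=x\land y'\ne y$, together with $x<x'<y$ | undecidable |

The closest positive results come from two-variable logic. Toruńczyk and Zeume [24] proved decidability in the presence of MSO-definable atoms, eliminating binary predicates along the way. Their theorem gives the decidability, though not the complexity, in our Lemma 4. "Between" atoms over words were studied in [14]. Charatonik and Witkowski [7] showed that two-variable logic with counting over finite linear orders is equivalent to reachability in vector addition systems. Section 5 extends their use of counters to infinite orders and shifted predicates. A similar gap between one-sided and two-sided matching occurs for logics of repeating values [9].

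We also borrow kings from [11], separating colourings from [21], the treatment of infinite counter runs from [3], and the use of faulty counter machines from [5, 19].

Section 2 introduces the logics, and Section 3 the criterion and the basic tools. Sections 4 and 5 give the two decision procedures. Section 6 contains the lower bounds, and Section 7 assembles the classification.

## 2 The logics MPNL[$\mathcal R$]

Let $D$ be $\mathbb Z$ or $\mathbb N$. An *interval* is a pair $[x,y]$ of elements of $D$ with $x\le y$. Its *length* is $y-x$, and it is *strict* if $x<y$. A *model* assigns to every letter $p$ a set of intervals, also denoted by $p$. The formulae of MPNL are given by
$$\varphi::= p\mid \mathsf{len}_{<k}\mid\neg\varphi\mid\varphi\lor\varphi\mid\Diamond_r\varphi\mid\Diamond_l\varphi .$$
At $[x,y]$, the formula $\mathsf{len}_{<k}$ holds if $y-x<k$. The formula $\Diamond_r\varphi$ holds if $\varphi$ holds at some $[y,z]$, and $\Diamond_l\varphi$ holds if $\varphi$ holds at some $[z,x]$.

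Throughout, $a=[x,y]$ and $b=[x',y']$. Their *overlap* is
$$o(a,b)=\min(y,y')-\max(x,x').$$

**Definition 1.** A *metric relation* is a set $R$ of pairs $(a,b)$ of intervals defined by a Boolean combination of constraints $u-v\le c$, with $u,v\in\{x,y,x',y'\}$ and $c\in\mathbb Z$. For $k\in\mathbb N$, we put $R_k=\{(a,b)\in R\mid o(a,b)\ge k\}$.

For a finite set $\mathcal R$ of metric relations, MPNL[$\mathcal R$] extends MPNL with the modalities $\langle R\rangle$ and $\langle R_k\rangle$, for $R\in\mathcal R$ and $k\in\mathbb N$. Here $\langle S\rangle\varphi$ holds at $a$ if $\varphi$ holds at some $b$ with $(a,b)\in S$.

By quantifier elimination, the metric relations are exactly those that are first-order definable in $(\mathbb Z,<)$ without parameters. The set $\mathcal R$ is fixed, and all numbers in formulae are written in binary.

We use some routine facts without further mention. The universal modality is definable as $\Box_l\Box_l\Box_r\Box_r$, so we can *require* a formula to hold everywhere. A *point letter* is a letter that we evaluate only on intervals $[z,z]$ and regard as a set of points. MPNL can evaluate a formula at the point lying at a given distance from either endpoint. With fresh point letters, it can label points with their residues modulo a constant, and run a finite automaton along an arithmetic progression.

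Satisfiability over $\mathbb N$ reduces to satisfiability over $\mathbb Z$ by marking a final segment with a least element and relativizing all modalities to it. Hence we prove the upper bounds over $\mathbb Z$ only. The *mirror image* of a construction is obtained by applying $[x,y]\mapsto[-y,-x]$.

## 3 Profiles, patterns, compass structures, and automata

Following Venema [25], we view $[x,y]$ as the cell of a grid in *column* $x$ and *row* $y$. We write $a+(i,j)$ for $[x+i,y+j]$.

Fix $K\ge1$ such that membership in each $R\in\mathcal R$ depends only on the differences between the four endpoints, truncated to $[-K,K]$. Every larger $K$ has this property too.

**Definition 2.** The *profile* of $R$ is
$$T_R=\{(i,j)\in\mathbb Z^2\mid ([0,n],[i,n+j])\in R\text{ for all large }n\}.$$
The *corners* of $R$ are those of the four points $(\pm K,\pm K)$ that belong to $T_R$.

- $R$ is *thick* if it has two corners that agree in one coordinate.
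- $R$ is *thin* if there are finite sets $I,J\subseteq\mathbb Z$ such that, for $X=(I\times\mathbb Z)\cup(\mathbb Z\times J)$, we have $T_R\subseteq X\cup\{(0,0)\}$ and $X\setminus T_R$ is finite. The elements of $X\setminus T_R$ are the *holes* of $R$. A hole $(i,j)$ is a *column hole* if $i\in I$ and a *row hole* if $j\in J$. It may be both.
- $R$ is *wild* if it is neither thick nor thin.
- $R$ is *nesting* if, for some $l\geq 0$ and all large $n$, it contains $([0,l],[-n,n])$ or $([-n,n],[0,l])$.

These notions do not depend on $K$, and they can be computed from a definition of $R$. A thick relation has $(K,-K)$ or $(-K,K)$ as a corner, so it is nesting.

For example, $x<x'<y$ is thick. *Meets* and *before* are thin without holes. The relation $x'=x+1\land y'\ne y$ is thin, with the column hole $(1,0)$. *Begins*, *ends*, *during*, and *overlaps* are wild. Mirroring acts on profiles by $(i,j)\mapsto(-j,-i)$ and exchanges rows with columns.

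For $|i|,|j|\le K$, the *pattern* $\Pi_{i,j}\subseteq\{-,0,+\}^2$ of $R$ consists of the pairs $(\sigma,\tau)$ with $(i_\sigma,j_\tau)\in T_R$. Here $i_-=j_-=-K$, $i_+=j_+=K$, $i_0=i$, and $j_0=j$. We call $(0,0)$ the *centre*, $(0,\pm)$ the *vertical arms*, $(\pm,0)$ the *horizontal arms*, and $(\pm,\pm)$ the *corners*.

If $o(a,b)\ge K$, then $(a,b)\in R$ iff $b-a\in T_R$. This has the following consequence.

> $(*)$ Suppose that $o(a,b)\ge K$ and $b=a+(i+s,j+t)$, where each of $s,t$ is $0$ or has absolute value at least $2K$. Then $(a,b)\in R$ iff $(\operatorname{sgn}s,\operatorname{sgn}t)\in\Pi_{i,j}$.

For $\Pi\subseteq\{-,0,+\}^2$, let $Q_\Pi$ be the set of pairs $(a,b)$ with $o(a,b)\ge1$ and $(\operatorname{sgn}(x'-x),\operatorname{sgn}(y'-y))\in\Pi$.

**Lemma 1.** Each of the relations $R$ and $R_k$ is the union of a bounded number of *pieces*, computable in polynomial time, of the following kinds.

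1. An *elementary piece* restricts each of the two lengths to a single value or to a final segment of $\mathbb N$. It has one more constraint, which is $x'-y\ge K$, or $x-y'\ge K$, or $u'-u=c$ for endpoints $u$ of $a$ and $u'$ of $b$.
2. A *nesting piece* is $y-x=l\land x'\le x-K\land y'\ge y+K$ or its converse. Such pieces occur only if $R$ is nesting.
3. A *pattern piece* is given by residues $r,s$ and by $(i,j)\in(-K,K]^2$. It consists of the pairs with $b\equiv a+(i,j)\equiv(r,s)\pmod{2K}$ and $(a+(i,j-h),\,b-(0,h))\in Q_{\Pi_{i,j}}$. Here $h=\max(k,K)+2K$, with $k=0$ in the case of $R$.

*Proof.* The overlap of the two shifted pairs in item 3 differs from $o(a,b)-h$ by less than $2K$. By $(*)$, the pattern pieces are therefore contained in $R_k$, and they cover all pairs of $R$ with overlap at least $h+2K$. For pairs with overlap at most $-K$, only the order of the intervals and their truncated lengths matter, so they form elementary pieces.

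A bounded number of values $o$ of the overlap remain. Suppose that $x\le x'$ and $y\le y'$. Then $x'-y=-o$, and both lengths are at least $\max(o,0)$. Membership in $R$ depends only on the amounts by which they exceed this value, truncated at $K$. This gives elementary pieces.

Suppose instead that $a\subseteq b$. Then $a$ has length $o$, and membership depends only on the truncated margins $x-x'$ and $y'-y$. We get a nesting piece if both margins are at least $K$, and an elementary piece otherwise. The other two cases are symmetric. ∎

The modality of an elementary piece is definable in MPNL.

We next recall compass structures [6]. An *atom* for an MPNL formula $\varphi$ is a maximal propositionally consistent set of subformulae of $\varphi$ and their negations. If an atom contains $\Diamond_r\psi$ (resp., $\Diamond_l\psi$), then $\psi$ is one of its *right* (resp., *left*) *requests*. Given atoms $A,B$ and a length $\ell$, an atom $F$ *fits* $(A,B,\ell)$ if:

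- its length constraints are correct for $\ell$, and $F=A=B$ if $\ell=0$;
- it has the same left requests as $A$ and the same right requests as $B$;
- every $\psi\in F$ is a right request of $A$ if $\Diamond_r\psi$ is a subformula, and a left request of $B$ if $\Diamond_l\psi$ is a subformula.

A *compass structure* $L$ labels each cell $[x,y]$ with an atom that fits $(L(x,x),L(y,y),y-x)$. It is *fulfilling* if every right request of $L(z,z)$ occurs in column $z$ and every left request occurs in row $z$.

By induction on formulae, fulfilling compass structures are exactly the labellings induced by models. Replacing $\varphi$ by $\Diamond_r\varphi$, we may look for $\varphi$ in some $L(z,z)$. In a fulfilling structure we fix one cell for each request. These are the *right witnesses* of a column and the *left witnesses* of a row.

**Lemma 2.** A countable loop-free directed graph of out-degree at most $d$ has a proper colouring with $2d+1$ colours.

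*Proof.* Every finite subgraph has a vertex of degree at most $2d$. Use induction and compactness. ∎

A *$\mathbb Z$-automaton* is a finite automaton with some *past sets* and *future sets* of transitions. A bi-infinite run accepts if it uses each past set infinitely often towards $-\infty$ and each future set infinitely often towards $+\infty$.

"Exponential" will always mean $2^{\mathrm{poly}(|\varphi|)}$. An automaton is *small* if its letters and states are strings of exponential length, it has exponentially many acceptance sets, and its transitions and acceptance sets can be recognized in exponential space. Products of exponentially many small automata are small. Nonemptiness of a small automaton is in EXPSPACE, since one can guess a cycle, a path, and another cycle on the fly.

**Lemma 3.** Consider a deterministic automaton with exponentially many states and a transition function computable in exponential space. Start a copy of it at every position of a $\mathbb Z$-word, all running in the same direction. The properties "no copy ever rejects" and "every copy eventually accepts" are recognized by small automata.

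*Proof.* We use the breakpoint construction of [18]. Keep the set of states of the running copies, and the subset belonging to copies that were running at the last breakpoint. A breakpoint occurs when this subset becomes empty. For the second property, require infinitely many breakpoints in the running direction.

A bi-infinite run may carry states that belong to no copy, but these only make acceptance harder. If the property holds, the run without such states accepts. ∎

## 4 Decidability of MPNL with thick relations

In this section, we deal with sets $\mathcal R$ whose members are thick, or thin without holes. We translate their modalities into regular conditions on points.

A *guard* is an atomic formula given by an MSO formula $\gamma(x,y)$ over $<$ and point letters, and by an *offset* $d\in\mathbb N$ written in binary. It holds at $[x,y]$ if $x\le y-d$ and $\gamma(x,y-d)$ is true.

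**Lemma 4.** Fix a finite list of MSO formulae. Satisfiability over $\mathbb Z$ is in EXPSPACE for MPNL with guards taken from this list, up to renaming of point letters.

*Proof.* Let $n=|\varphi|$, and let $k_\varphi\ge1$ bound the length constants. The *type* $\tau(x,y)$ consists of $L(x,x)$, $L(y,y)$, $\min(y-x,k_\varphi)$, and the truth values of the guards at $[x,y]$. It is determined by the sequence of atoms $A_z=L(z,z)$. An atom fits a type if it fits its first three components and agrees with it on the guards.

Take a fulfilling structure. By Lemma 2, there is a colouring $\chi$ of $\mathbb Z$ with $2n^2+1$ colours such that $\chi(y)\ne\chi(y')$ whenever $[x,y]$ is a left witness, $[x,y']$ is a right witness, and $y\ne y'$.

Let $\rho(x)$ list the triples $(\chi(y),\tau(x,y),L(x,y))$ for the right witnesses $[x,y]$ of column $x$. Let $\lambda(y)$ list the triples $(\rho(x),\tau(x,y),L(x,y))$ for the left witnesses $[x,y]$ of row $y$. The word with letters $(A_z,\chi(z),\rho(z),\lambda(z))$ has the following properties.

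1. Some $A_z$ contains $\varphi$. For all $x\le y$, some atom fits $\tau(x,y)$.
2. Every listed atom fits the type listed with it. The right requests of $A_z$ occur in the atoms listed in $\rho(z)$, and its left requests in those listed in $\lambda(z)$.
3. The entries of $\rho(x)$ can be assigned to distinct points $y\ge x$ with the listed $\chi(y)$ and $\tau(x,y)$. The entries of $\lambda(y)$ can be assigned to distinct points $x\le y$ with the listed $\rho(x)$ and $\tau(x,y)$.
4. If $(\rho,\tau,F)$ is in $\lambda(y)$ and $(\chi(y),\tau',F')$ is in $\rho$, then $F=F'$.

Property 4 holds because the choice of $\chi$ forces the two entries to come from the same cell.

Conversely, suppose that a word has these properties. Put the listed atoms in the cells given by property 3. By property 4, no cell receives two different atoms. Filling the other cells by property 1 gives a fulfilling structure.

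It remains to recognize these words by a small automaton. The truth of $\gamma(x,y)$ is determined by the MSO theories, of a fixed rank, of the parts of the word before $x$, from $x$ to $y$, and after $y$ [23]. For each guard, annotate every position with the theories of the parts before and after it. Correctness of this annotation is a fixed MSO property, so it is checked by a $\mathbb Z$-automaton of constant size [20]. For each offset $d$, also annotate $y$ with a copy of the data at $y-d$. A buffer of exponential length checks these copies.

Now $\tau(x,y)$ is computed by a deterministic automaton with exponentially many states running from $x$ to $y$, and by another running from $y$ to $x$. The assignments in property 3 can be found greedily. Lemma 3 completes the proof. ∎

We now eliminate the new modalities. Fix a formula $\psi$ and $h\in\mathbb N$, and let $P$ be the set of strict intervals $b-(0,h)$ such that $b$ satisfies $\psi$.

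We add fresh point letters and requirements with guards, step by step, always making sure that every model can be expanded to satisfy the new requirements. A set of points or intervals is *captured* if, after some such steps, one MSO formula defines it from the point letters in all models of the requirements. Neither the MSO formulae nor the number of steps will depend on $\psi$ or $h$. We use three rules.

- **(C1)** Sets that are MSO-definable from captured sets are captured. MSO statements about captured sets can serve as requirements.
- **(C2)** If $E$ is captured, so are the set of left endpoints and the set of right endpoints of $P\cap E$.
- **(C3)** If, moreover, $E$ has at most one interval in each column, or at most one in each row, then $P\cap E$ is captured.

For (C2), let $\psi'$ be the conjunction of $\psi$, $\neg\mathsf{len}_{<h+1}$, and the guard for $E$ with offset $h$. Name by point letters the points $z$ at which $\Diamond_r\psi'$ holds, and those for which $\Diamond_l\psi'$ holds at $z+h$. Rule (C3) follows from (C2).

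The rules remain valid if $P$ is replaced by its intersection with a captured set, and they are invariant under mirroring. The next two proofs use nothing else.

Let $W(z)=\{y\mid [x,y]\in P\text{ and }x<z<y\text{ for some }x\}$. We say that $z$ is *covered* if $W(z)\ne\emptyset$. Note that
$$y\in W(z)\ \text{ and }\ z\le z'<y\quad\text{imply}\quad y\in W(z').\tag{1}$$

**Lemma 5.** The following are captured: the set of covered points, the set $\Theta=\{z\mid |W(z)|\le1\}$, and the function $t$ given by $W(z)=\{t(z)\}$ on the covered points of $\Theta$.

*Proof.* Take a fresh point letter $G$. Let $X$ and $Y$ be the sets of left and right endpoints of the $P$-intervals that have a point of $G$ strictly inside. Let $C$ consist of the points $z$ such that some point of $Y$ after $z$, or some point of $X$ before $z$, has no point of $G$ strictly between itself and $z$. Then $C$ is captured, and all its points are covered. We require that no $P$-interval has a point outside $C$ strictly inside. This makes $C$ the set of covered points.

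To satisfy the requirement, put $g_0=0$. Put $g_{i+1}=g_i+1$ if $W(g_i)$ is empty, put $g_{i+1}=\max W(g_i)$ if it is finite and nonempty, and stop if it is infinite. Proceed symmetrically to the left, and let $G$ collect these points.

If $z\ge0$ is covered and $g_i$ is the last of these points with $g_i\le z$, then $W(g_i)\neq\emptyset$. Either $g_{i+1}$ or a large element of $W(g_i)$ shows that $z\in C$. The case $z<0$ is symmetric.

For the other claims, take a fresh colouring of the points with six colours, and a fresh point letter $Y'$. Split $P$ into six parts by the colour of the right endpoint, and capture the points covered by each part. Let $\Theta'$ be the set of points covered by at most one part. Require every $P$-interval with a point $z\in\Theta'$ strictly inside to end at the first point of $Y'$ after $z$. Then $\Theta'=\Theta$, and $t$ is captured.

To satisfy this requirement, we first find a colouring in which every $W(z)$ with at least two elements has two colours. For finite $W(z)$, draw an edge from its second largest to its largest element. By (1), this graph has out-degree at most one, so three colours separate its edges. The countably many infinite sets $W(z)$ can all be split by one 2-colouring, obtained by choosing two new elements from each in turn. Take the product of the two colourings.

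Finally, let $Y'$ be the range of $t$. If $z<t(z')<t(z)$, then (1) puts both $t(z)$ and $t(z')$ in the singleton $W(\max(z,z'))$, which is impossible. So $t(z)$ is the first point of $Y'$ after $z$. ∎

Write $\langle\Pi\rangle P$ for the set of intervals $a$ such that $(a,b)\in Q_\Pi$ for some $b\in P$.

**Lemma 6.** If $\Pi$ contains two corners that agree in one coordinate, then $\langle\Pi\rangle P$ is captured.

*Proof.* Call such a pair of corners a *side*. Every corner of $\Pi$ belongs to a side contained in $\Pi$. It therefore suffices to prove two things for each side $H$:

- the set $\Gamma$ of strict intervals outside $\langle H\rangle P$ is captured;
- $\Gamma\cap\langle\{e\}\rangle P$ is captured whenever $e$ is the centre or an arm.

The second claim asks whether the row and the column of $a\in\Gamma$ have a $P$-interval before, at, or after $a$. Up to mirroring, there are two sides.

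*Case $H=\{(+,+),(+,-)\}$.* Here $[x,y]\in\Gamma$ iff all $P$-intervals starting strictly inside $[x,y]$ end at $y$.

Let $S$ be the set of left endpoints of $P$, and let $N$ be the set of strict intervals with no point of $S$ strictly inside. In each row, at most one interval of $N$ starts in $S$. Hence $P\cap N$ is captured.

Call $s\in S$ *simple* if column $s$ has exactly one $P$-interval and this interval lies in $N$. Let $f(x)$ be the right endpoint of that interval for the first simple point after $x$, if there is one. The simple points and the set $E=\{[x,f(x)]\}$ are captured.

If $[x,y]\in\Gamma\setminus N$, then the last point of $S$ strictly inside it is simple, and it follows that $y=f(x)$. Conversely, no point of $S$ lies strictly between the first simple point after $x$ and $f(x)$. So $[x,f(x)]\in\Gamma$ iff all $P$-intervals starting strictly between $x$ and that simple point belong to $E$. Thus $\Gamma$ is captured by (C2). Since $\Gamma\subseteq N\cup E$, the set $P\cap\Gamma$ is captured too.

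Let $a=[x,y]\in\Gamma$. In its row, the $P$-intervals in $\Gamma$ are captured. All the others start before $x$, and (C2) tells whether there are any. If $a\in N$, its column is treated in the same way, because the $P$-intervals of that column outside $N$ all end after $y$. If $a\in E$, apply (C2) to the sets of cells below, on, and above the graph of $f$.

*Case $H=\{(-,+),(-,-)\}$.* Here $[x,y]\in\Gamma$ iff $W(x)\subseteq\{y\}$, so $\Gamma$ is captured by Lemma 5. Let $a=[x,y]\in\Gamma$.

Consider first its column. If $x$ is covered, then $y=t(x)$, and we apply (C2) below, on, and above the graph of $t$. For uncovered $x$, observe that a $P$-interval with an uncovered left endpoint starts at the last uncovered point before its right endpoint. So the set of all such $P$-intervals is captured by (C3).

Consider now the row of $a$. Let $z(y)$ be the last point of $\Theta$ before $y$, so that $x\le z(y)$. A $P$-interval $[x',y]$ with $x'<z(y)$ has $y=t(z')$, where $z'$ is the first point of $\Theta$ after $x'$. These intervals are therefore captured by (C3), as are those with $x'=z(y)$. The remaining ones all start after $x$, and (C2) tells whether there are any. ∎

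**Theorem 1.** If every relation in $\mathcal R$ is thick, or thin without holes, then satisfiability for MPNL[$\mathcal R$] over $\mathbb Z$ and $\mathbb N$ is in EXPSPACE.

*Proof.* Name the argument of each new modality by a fresh letter $p$, and split the modality into pieces by Lemma 1. Elementary pieces are definable in MPNL.

The nesting piece with $a\subseteq b$ says that $a$ has length $l$ and that $x-K+1$ is covered, for $\psi=p$ and $h=l+2K-2$. This is handled by Lemma 5. The converse piece says that some point of $[x+K,y-l-K]$ starts a $p$-interval of length $l$, which is a guard with offset $l+K$.

For a pattern piece of a thick relation, let $\psi$ be $p$ restricted to the residues $(r,s)$. By Lemma 6, the condition $a+(i,j-h)\in\langle\Pi_{i,j}\rangle P$ is a guard with offset $h-2K$.

A pattern $\Pi_{i,j}$ of a thin relation has no corners. It has both vertical arms if $i\in I$ and neither otherwise, and likewise for $j\in J$ and the horizontal arms. Unless $(i,j)$ is a hole, the piece is thus a union of some of the relations $x'=x+i$, $y'=y+j$, and $b=a$, restricted by residues and lengths. These are definable in MPNL.

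The translation is polynomial, so Lemma 4 applies. ∎

## 5 Decidability of MPNL with holes on one axis

We now assume that all relations in $\mathcal R$ are thin and not nesting, and that there are holes, all on one coordinate axis. By mirroring, we may assume that they have the form $(0,j)$.

**Definition 3.** A *counting formula* is an MPNL formula together with disjoint sets of *column letters* and *row letters*, not both empty, and a set of *shift pairs* $(u,v)$ of such letters. In its models:

- each column letter holds at most once in each column;
- each row letter holds at most once in each row;
- for each shift pair $(u,v)$ and all $x\le y$, the letter $v$ holds at $[x,y]$ iff $u$ holds at $[x,y+1]$.

**Lemma 7.** Satisfiability for MPNL[$\mathcal R$] reduces in polynomial time to satisfiability of counting formulae. Column letters are used only if $\mathcal R$ has a column hole, and row letters only if it has a row hole.

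*Proof.* By the proof of Theorem 1, only the pattern pieces at holes need attention. Up to restrictions on residues and lengths, a column hole $(0,j)$ contributes the statement "$p$ holds at some $[x,y']$ with $y'\ne y+j$".

Take a fresh letter $q$, and call a column *rich* if it contains both $p\land q$ and $p\land\neg q$. Let the column letter $u$ hold exactly at the $p$-intervals in columns that are not rich. This is consistent for a suitable choice of $q$. The statement holds iff column $x$ is rich, or it contains $p$ and $u$ fails at $[x,y+j]$. A chain of $|j|$ shift pairs of fresh column letters gives access to $[x,y+j]$.

A row hole contributes "$p$ holds at some $[x',y+j]$ with $x'\ne x$". It is treated in the same way, with rich rows and row letters. A vertical shift of a set with at most one cell per row again has at most one cell per row. ∎

We will describe a model by a word that lists the relevant vertical segments of the grid, without saying in which columns they lie.

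Let $n$ be the size of the counting formula, and let $k_\varphi\ge1$ bound its length constants. Put $m=2n+1$ and $w=(2m+1)(k_\varphi+1+2n)$. An atom is *plain* if it contains no column or row letter, and a cell is *long* if its length exceeds $k_\varphi$. A long cell is *forced* if no plain atom fits $(A,B,k_\varphi+1)$, where $A$ and $B$ are the atoms of its endpoints.

Fix a sufficiently large exponential set of colours, half of which are called *names*. A *tag* consists of an atom and a colour. A *strip* for an atom $A$ is a nonempty finite or infinite sequence of atoms, each paired with the tag of its row. It is designated as initial or non-initial, and satisfies the following conditions.

- Each atom fits $(A,B,\ell)$, where $B$ is the atom in the tag of its row. In an initial strip $\ell=0,1,2,\dots$, and otherwise $\ell=k_\varphi+1$.
- Consecutive atoms respect the shift pairs, and no column letter occurs twice.
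- An initial strip has more than $k_\varphi$ atoms, and a non-initial strip starts with a plain atom. The last atom, if any, is plain.

The *content* of a strip is the union of its atoms. A *plan* consists of:

- a tag, with atom $A$;
- an initial content, and a list of at most $2n$ further contents, called *ports*;
- a list of at most $2n$ *private* strips for $A$, which are non-initial, have at most $m$ atoms, and contain no row letter.

Each right request of $A$ must occur in one of these contents or strips, and no column letter may occur in two of them. There are exponentially many plans.

**Definition 4.** A *record* is a $\mathbb Z$-word that gives each point $z$ a plan $\kappa(z)$, and hence a tag, and that has $w$ tracks on which *threads* are written. A thread occupies one track during consecutive rows, starting from some first row. It has a plan $\kappa$ and is a strip for the atom of $\kappa$. It is marked as *initial*, as *floating*, or as *anchored* at a port of $\kappa$. The following conditions must hold.

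- **(R1)** Exactly one initial thread starts at each $x$, and its plan is $\kappa(x)$. Initial and anchored threads have the content listed for them in their plan. Floating threads contain no column letter.
- **(R2)** In each row $y$, the atoms of the threads contain all left requests of the atom of $y$, and each row letter at most once. The atom of some point contains $\varphi$.
- **(R3)** The tag sequences of the private strips of $\kappa(x)$ occur after $x$, disjointly and in order. If a thread with plan $\kappa$ meets row $y$, then the tag of $y$ occurs in no private strip of $\kappa$.
- **(R4)** In each of its first $m$ rows, an anchored thread is the only thread with its plan. In each row $y$, there are no more threads with plan $\kappa$ than there are points $x\le y$ with plan $\kappa$.
- **(R5)** No name is the colour of two points. For every forced cell $[x,y]$, either $x$ has a name and a thread with plan $\kappa(x)$ meets row $y$, or $y$ has a name and its tag occurs in a private strip of $\kappa(x)$.
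- **(R6)** If there are no row letters, then anchored threads have at most $m$ atoms, and for every $x$ and every port of $\kappa(x)$, some thread anchored at that port starts after $x$.

The record is *matched* if, for every plan $\kappa$ and every port of $\kappa$, there is a partial bijection from the points $x$ with plan $\kappa$ to the threads anchored at that port, sending $x$ to a thread that starts after $x$. It must cover all these threads if there is a column letter, and all these points if there is a row letter.

**Lemma 8.** A counting formula is satisfiable over $\mathbb Z$ iff it has a matched record.

*Proof.* For the left-to-right direction, take the compass structure of a model. Link $[x,y]$ to $[x,y+1]$ if $y-x<k_\varphi$ or one of the two cells is not plain. A *block* is a maximal linked run of cells that contains a diagonal cell, a witness, or a non-plain cell.

A block is *initial* if it contains a diagonal cell. It is *public* if it is initial or contains a left witness or a row letter, and *private* otherwise. A non-initial public block is *anchored* if it contains a right witness or a column letter, and *floating* otherwise.

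A column has at most $2n$ private or anchored blocks. Every link between long cells without row letters touches one of the at most $n$ cells of that column with a column letter. Hence a non-initial block without row letters has at most $m$ cells. For the same reason, each cell of a public block is within vertical distance $m$ of a cell that is not long, is a left witness, or has a row letter. So each row meets at most $w$ public blocks.

Call a point a *king* if it is among the first $2n$ or the last $2n$ points with its atom. Every forced cell has a king as an endpoint. Otherwise, moving its endpoints outwards to points with the same atoms would give a $(2n+1)\times(2n+1)$ array of forced cells, of which at most $2n(2n+1)$ can be non-plain.

Give distinct names to the kings, to the columns of the public blocks that meet the row of a king, and to the rows that meet a private block in the column of a king. These are exponentially many points. A forced cell in a public block now has a named column, and one in a private block has a named row.

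Colour the other points by Lemma 2, so that the following pairs receive different colours:

- $y$ and $y'$, when row $y$ meets a public block and row $y'$ meets a private block of the same column;
- $x$ and $x'\ne x$, when one of the first $m$ rows of an anchored block of column $x$ meets a public block of column $x'$.

Directing edges from $y$ to $y'$ and from $x$ to $x'$ gives out-degree at most $4nmw$, so exponentially many colours suffice.

Let $\kappa(x)$ describe the initial, anchored, and private blocks of column $x$, and write the public blocks as threads. Intervals of rows that overlap at most $w$-fold can be distributed over $w$ tracks. The two colouring conditions give the separation demanded in (R3) and (R4), and the names give (R5). The other conditions are immediate. Each point is matched to the anchored blocks of its own column.

For the right-to-left direction, take a matched record. Put each initial thread in its own column, and each matched thread in the column matched to it. If $x$ is unmatched for some port, then there are no row letters, and we put in column $x$ a *copy* of a thread provided by (R6). Threads placed in the same column have the same plan. If two of them overlapped, an anchored one would start in a row met by the other, contradicting (R4).

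Call the remaining threads *loose*. They contain no column letter, since an anchored thread can be unmatched only when there are no column letters. We put each loose thread, with plan $\kappa$ and first row $y$, in one of the $w$ latest columns $x\le y$ with plan $\kappa$ (or in any such column if there are fewer). Each thread has finitely many options, so by compactness it suffices to place any finite set of loose threads without overlaps.

We do so in the order of their first rows. By (R4), the other threads with plan $\kappa$ that meet row $y$ are fewer than the available columns. By (R4) and (R6), none of them has been copied. So some available column is free in row $y$, and we use it. No anchored thread with plan $\kappa$ starts during the loose thread, by (R4), and loose threads placed later avoid it. Hence no overlap arises.

Next, place the private strips as in (R3), which also keeps them away from the threads. The initial threads cover all cells that are not long, so all other strips lie on long cells. Every thread has been placed in a column with its plan. By (R5), all forced cells are therefore filled. Give each remaining cell a plain atom that fits.

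All requests are fulfilled, by (R2) and the definition of a plan. Two consecutive cells of a column lie in one strip or are both plain, so the shift pairs are respected. Each column has exactly one matched or copied thread for each port, so column letters do not repeat. If there are row letters, no thread is copied, and (R2) shows that they do not repeat either. ∎

Records are recognized by a small automaton. For each track, it stores the previous atom, the content seen so far, and a length counter. A past set ensures that threads have first rows, and a future set ensures that infinite threads reach their content. The remaining non-local conditions, apart from the occurrence of $\varphi$, are instances of Lemma 3, with private strips searched for greedily.

Introduce a counter for each port of each plan $\kappa$. It is decremented where a thread anchored at that port starts, and then incremented if the current point has plan $\kappa$. Split transitions so that decrements precede increments. A record is matched iff increments can be paired with later decrements of the same counter, covering all decrements, all increments, or both, as Definition 4 prescribes.

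We use two results on vector addition systems with states (VASS). For dimension $d$, $N$ states, and unit updates, repeated reachability of a control state is decidable in space $2^{O(d\log d)}(\log N)^{O(1)}$ [12]. Reachability is in the class Ackermann [16].

**Lemma 9.** Consider a small automaton with exponentially many counters. The existence of an accepting run with a pairing that covers all decrements is in 2EXPSPACE, and the same holds for increments. For pairings that cover both, it is in Ackermann.

*Proof.* Suppose first that all decrements must be covered. Guess the set $H$ of counters that are incremented infinitely often towards $-\infty$. For these, a pairing always exists. For any other counter, a pairing exists iff the counter is untouched in the far past and, starting from zero, never becomes negative.

We thus need a state $s$ with two properties. First, some nonempty cycle through $s$ uses all past sets, increments all counters in $H$, and touches no other counter. Second, the VASS on the other counters has a run from $s$, with zero counters, that uses all future sets infinitely often. By [12], this can be checked in doubly exponential space. For increments, reverse time.

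Suppose now that both must be covered. Guess the set $H$ of counters that are incremented infinitely often towards $-\infty$ and decremented infinitely often towards $+\infty$. For these, a back-and-forth argument gives a pairing. For any other counter, only finitely many pairs cross a given position. Counting these pairs gives a bi-infinite VASS run in which each counter is

- incremented infinitely often towards $-\infty$, or zero in the far past, and
- decremented infinitely often towards $+\infty$, or zero in the far future.

Conversely, take such a run. Write a counter as $c^+-c^-$, where the integer-valued functions $c^+$ and $c^-$ grow by one at increments and decrements, respectively. The two conditions imply that $c^+$ and $c^-$ have the same range. Pair the increment that raises $c^+$ to a value with the decrement that raises $c^-$ to that value. The decrement comes later, since $c^-\le c^+$.

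By Dickson's lemma in one direction and iteration in the other, a suitable accepting run exists iff there is a finite VASS run
$$(s,v_0)\to^+(s,v_1)\to^*(s',v_2)\to^+(s',v_3),\qquad v_0\ge v_1,\quad v_2\le v_3,$$
with the following properties. The first segment uses all past sets and increments all counters in $H$. Every other counter is incremented in it or is zero throughout it. The last segment satisfies the same conditions for future sets and decrements.

This is an instance of reachability. Guess $v_0$ by increments, keep four copies of the counters, and freeze copy $i$ on reaching $v_i$. At the end, decrement copies 0 and 1 together, copies 2 and 3 together, or copy 0 or copy 3 alone, until all counters are zero. A counter guessed to be zero throughout a segment may be touched neither in that segment nor in the final decrements of its two copies. The instance has elementary size, so [16] applies. ∎

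Lemmas 7, 8, and 9 give the following theorem.

**Theorem 2.** Let all relations in $\mathcal R$ be thin and not nesting, with at least one hole and with all holes on one coordinate axis. Then satisfiability for MPNL[$\mathcal R$] over $\mathbb Z$ and $\mathbb N$ is in Ackermann. If there is no row hole or no column hole, it is in 2EXPSPACE.

## 6 Undecidability and hardness

The constructions of this section work over both $\mathbb Z$ and $\mathbb N$. A *gadget* is a requirement that may use fresh letters. Unless stated otherwise, "related" means related by $R_K$. A set of intervals is a *matching* if no two of its members share a row or a column.

Fix $\alpha\ge1$, $\beta\ne0$, and a large constant $g$. A *frame* consists of two finite progressions $X=\{x_0,\dots,x_m\}$ and $Y=\{y_0,\dots,y_{m'}\}$, where $x_t=x_0+t\alpha$ and $y_t=y_0+t\beta$. We require that $x_0$ has at least $g$ predecessors and that $Y$ lies at least $g$ to the right of $X$. MPNL can describe frames, and can mark their ends and their indices modulo a constant.

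A *ladder gadget* is a gadget that, given a frame and a set $p$, can be satisfied iff $m=m'$ and $p=\{[x_t,y_t]\mid t\le m\}$. The mirror image of a ladder gadget is again one, after reindexing.

**Lemma 10.** If MPNL[$\mathcal R$] has a ladder gadget, then it is undecidable.

*Proof.* Given regular languages $L_0,L_1\subseteq\Sigma^+$ and $V\subseteq\Sigma^2$, ask for $d\ge1$, $m\ge0$, and a word $c_0\cdots c_{d+m}\in L_1$ such that $c_0\cdots c_{d-1}\in L_0$ and $(c_t,c_{t+d})\in V$ for all $t\le m$. This is undecidable. It expresses the existence of a finite rectangular tiling with prescribed borders, written row by row with end-of-row markers.

Write the word on a progression with difference $\alpha$. Let $X$ be an initial segment of its positions, and let $X'$ consist of the positions from $d$ on. Join $X$ and $X'$ to one progression $Y$ by ladders $p$ and $p'$. Then $X$ consists of the first $m+1$ positions. Use $p$ to copy $c_t$ to $y_t$, and $p'$ to check it against $c_{t+d}$. ∎

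**Lemma 11.** MPNL[$\mathcal R$] has a ladder gadget in each of the following cases, and in their mirror images.

- (a) Some $R\in\mathcal R$ has a corner but is not thick.
- (b) Some $R\in\mathcal R$ has no corner and, for some $i\ne0$, exactly one of $(i,K)$ and $(i,-K)$ is in $T_R$.
- (c) Some $R\in\mathcal R$ has a pattern $\Pi_{i,j}$, with $i\neq 0$ and $j\ne0$, that consists of the centre alone.
- (d) The holes of the thin relations in $\mathcal R$ do not all lie on one coordinate axis.

*Proof.* We always require $p\subseteq X\times Y$ and that every point of the frame is an endpoint of a $p$-interval.

(a) The corners lie on one diagonal. Put $\alpha=K$. Put $\beta=-K$ if this is the main diagonal, and $\beta=K$ otherwise. For $s<s'$ and $t\ne t'$, the intervals $[x_s,y_t]$ and $[x_{s'},y_{t'}]$ are then related, in at least one direction, iff $t>t'$.

Require $p$ to join only indices of equal parity, and forbid $p$-intervals of different parity to be related. The ladder satisfies this. Conversely, suppose that $[x_s,y_t]\in p$ has $s\ne t$ and least $\min(s,t)$, say $s<t$. A $p$-interval $[x_{s'},y_{t-1}]$ has the other parity, so $s'<s$. This contradicts minimality.

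(b) Let $\varepsilon$ be the sign of $i$, and let $\sigma\in\{1,-1\}$ be such that $(i,\sigma K)\in T_R$. Put $\alpha=|i|$ and $\beta=-\varepsilon\sigma K$. Require $p$ to join only indices that are congruent modulo $2K$. Forbid a $p$-interval with indices congruent to $e$ to be related to one with indices congruent to $e+\varepsilon$.

For two such intervals $[x_s,y_t]$ and $[x_{s'},y_{t'}]$, we have $t\ne t'$, and either $s'=s+\varepsilon$ or $|s'-s|\ge K$. As there are no corners, they are related iff $s'=s+\varepsilon$ and $(t'-t)\varepsilon<0$.

The gadget therefore says that all partners of $x_{s+1}$ have larger indices than all partners of $x_s$. The sets of partners are then consecutive segments of $Y$. Each lies in one residue class, so each is a singleton.

(c), (d) We first build a gadget that implies $q=p+(i,j)$, and that can be satisfied whenever this equation holds and $p$ is a matching. All sets involved are required to lie in the appropriate translates of $X\times Y$. For large $g$, all overlaps are then at least $K$. By treating the residues of the endpoints modulo $2K$ separately, we may assume that $p$ lies in one class $(r,s)$ and $q$ in the class $(r+i,s+j)$.

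In case (c), by $(*)$, the modality on these classes is exactly the shift by $(i,j)$, so the equation is expressible.

If $(i,j)$ is a column hole, require that no $p$-interval is related to a $q$-interval, and that column $x$ meets $p$ iff column $x+i$ meets $q$. The pattern has both vertical arms, so this implies $q=p+(i,j)$. It has neither corners nor centre, so shifted matchings satisfy the requirement. Row holes are symmetric.

In case (d), either some hole has two nonzero coordinates, or we compose the gadgets of two holes $(i,0)$ and $(0,j)$ with $i,j\neq0$. In all cases, exchanging $p$ and $q$ if necessary, we can express a shift by some $(\alpha,\beta)$ with $\alpha\ge1$ and $\beta\ne0$. The ladder gadget is
$$[x_0,y_0]\in p\quad\text{and}\quad (p\setminus\{[x_m,y_{m'}]\})+(\alpha,\beta)=p\setminus\{[x_0,y_0]\}.\qquad∎$$

To simulate counters, we write the $s$-th *step* of a computation at the point $8Ks$, for $s\ge1$. The *arc* with source $s$ and target $t>s$ is the interval $[8Ks,8Kt-4K]$. For a set $p$ of arcs and a set $U$ of steps, we consider three gadgets.

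- $\mathrm{Col}(p)$ implies that no two arcs of $p$ have the same source, and can be satisfied whenever $p$ is a matching.
- $\mathrm{Row}(p)$ is the same for targets.
- $\mathrm{Avoid}(p,U)$ can be satisfied iff no step in $U$ lies strictly between the source and the target of an arc of $p$.

**Lemma 12.**

- (a) A column hole yields Col, and a row hole yields Row.
- (b) A nesting relation yields Avoid.
- (c) Suppose that $R$ has no corner and exactly one of $(0,K)$ and $(0,-K)$ is in $T_R$, or that some $\Pi_{0,j}$ with $j\ne0$ consists of the centre alone. Then $R$ yields Col and Avoid. In the mirror cases, it yields Row and Avoid.

*Proof.* (a) Let $(i,j)$ be a column hole. For each source of an arc of $p$, require an arc $e$ with that source such that $\langle R_K\rangle p$ fails at $e-(i,j)$. Because of the vertical arms, no arc of $p$ other than $e$ has that source. If $p$ is a matching, we can take $e\in p$, by $(*)$. Row holes are symmetric.

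(b) By truncation, we may take $l\le K$ in Definition 2. For $u\in U$, mark the interval of length $l$ starting at $8Ku-3K$. If $s<u<t$, it lies inside the arc from $s$ to $t$, with both margins at least $K$. Otherwise it is disjoint from that arc. Forbid $R_0$ between arcs of $p$ and marked intervals, in the direction in which $R$ is nesting.

(c) It suffices to express that no arc of $p'$ lies strictly above an arc of $p$ in the same column. Taking $p'=p$ gives $\mathrm{Col}(p)$. Taking for $p$ all arcs with target in $U$ gives $\mathrm{Avoid}(p',U)$.

In the first case, apply $\langle R_K\rangle$ twice, passing through an interval $[8Ks,8Kt]$ with $s<t$. From an arc, this reaches exactly the arcs strictly above it, or exactly those strictly below it.

In the second case, choose $K$ to be a multiple of $j$. Splitting by residues and using $(*)$, we can refer to $a+(0,j)$ from every $a$ of length at least $3K$. Require a set $q$ of intervals of length at least $4K$ that contains $(p\cup q)+(0,|j|)$ and is disjoint from $p'$. ∎

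**Lemma 13.**

- (a) With Col or Row, satisfiability is 2EXPSPACE-hard.
- (b) With Col and Row, it is Ackermann-hard.
- (c) With Avoid and one of Col and Row, it is undecidable.

*Proof.* (a) In a *transducer-defined Petri net*, the places are the words of a given length. A transition moves one token, splits one token into two, or joins two into one. The permitted tuples of places are given by finite automata that read them synchronously. Deciding whether a given place can be marked, starting from one token on another given place, is 2EXPSPACE-hard [2, Theorem 5].

Describe a finite sequence of transitions, using one step for each token consumed or produced, with consumption first. Polynomially many point letters store the places and an accepting run of the automaton. An extra first step produces the initial token, and an extra last step consumes the final one.

Let $p$ join producing steps to consuming steps with the same place. Require every consuming step to be a target, and require $\mathrm{Col}(p)$. This is possible iff the sequence can be fired. For Row, write the sequence from right to left.

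(b) Reachability from zero counters to zero counters in a VASS is Ackermann-hard [8, 15]. Describe a finite control path with one unit update per step. Use Col and Row to require a bijection from increments to later decrements of the same counter.

(c) It is undecidable whether a counter machine with zero tests has an infinite run that visits a given state infinitely often, both when counters may spontaneously decrease [17, 22] and when they may spontaneously increase [10]. MPNL can describe an infinite control path with this recurrence property. We may assume that counters start at zero.

Such a path is a run with decreasing errors iff, for each counter, the decrements can be injectively assigned to earlier increments, with no zero test of that counter in between. Col and Avoid express this.

The path is a run with increasing errors iff, for each counter, the increments that are eventually followed by a zero test can be injectively assigned to later decrements, with no zero test in between. Row and Avoid express this. ∎

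## 7 The classification

**Theorem 3.** Let $\mathcal R$ be a finite set of metric relations, and let MPNL[$\mathcal R$] be the logic of Definition 1, with overlap bounds. Both over $\mathbb Z$ and over $\mathbb N$, its satisfiability problem behaves as follows.

1. If every relation in $\mathcal R$ is thick, or thin without holes, it is EXPSPACE-complete.
2. Suppose that all relations in $\mathcal R$ are thin and not nesting, that there is at least one hole, and that all holes lie on one coordinate axis. Then it is Ackermann-complete if there is both a column hole and a row hole, and 2EXPSPACE-complete otherwise.
3. In every other case, it is undecidable.

*Proof.* Item 1 follows from Theorem 1 and the EXPSPACE-hardness of MPNL [4, 6]. Item 2 follows from Theorem 2, Lemma 12(a), and Lemma 13(a, b).

For item 3, suppose first that some $R\in\mathcal R$ is wild. If it has a corner, Lemma 11(a) applies. So assume that it has none. If exactly one of $(i,K)$ and $(i,-K)$ is in $T_R$ for some $i$, then Lemma 11(b) applies when $i\ne0$, and Lemma 12(c) when $i=0$. The same holds for rows.

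Otherwise, put $I=\{i\mid(i,K)\in T_R\}$ and $J=\{j\mid(K,j)\in T_R\}$. These sets are finite, and $T_R$ agrees with $X=(I\times\mathbb Z)\cup(\mathbb Z\times J)$ outside $(-K,K)^2$. Since $R$ is not thin, $T_R\setminus X$ contains some $(i,j)\ne(0,0)$. The pattern $\Pi_{i,j}$ is then the centre alone, so Lemma 11(c) or Lemma 12(c) applies. In each case, undecidability follows from Lemma 10 or Lemma 13(c).

Suppose now that no relation is wild. As item 1 does not apply, there is a hole. As item 2 does not apply and thick relations are nesting, either some relation is nesting, or the holes do not lie on one axis. In the first case, use Lemmas 12(a, b) and 13(c). In the second, use Lemmas 11(d) and 10. ∎

**Corollary 1.** Over $\mathbb Z$ and $\mathbb N$, the logic MPNL[$\mathcal R$] is decidable iff $\mathcal R$ is contained in one of three pairwise incomparable families:

- the relations that are thick, or thin without holes;
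- the thin, non-nesting relations whose holes all have the form $(0,j)$;
- the thin, non-nesting relations whose holes all have the form $(i,0)$.

If MPNL[$\mathcal R$] is undecidable, then at most two relations of $\mathcal R$ already suffice to make it so.

The upper bounds also hold without the modalities $\langle R_k\rangle$ and, by relativization, over finite orders. We do not claim the full classification in these two settings. The lower bounds use $\langle R_0\rangle$ and $\langle R_K\rangle$, and over finite orders the border is different, since *begins* can be added there without losing decidability [19].
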